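# From Forgetting to Capacity: Sharp Storage Laws for Local One-Shot Learning in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about associative memory is how many patterns a network can store exactly when it sees each pattern once and every synapse uses only local information. Hebb's rule stores $n/(4\log n)$ random patterns in $n$ neurons. In 1997, Storkey proposed a rule for which a heuristic calculation predicts $n/\sqrt{2\log n}$. We treat storage as a problem of historical forgetting and derive an exact identity for the error on each stored pattern. Extending the identity from means to rare events, we prove Storkey's prediction in both directions and determine the storage probability throughout the transition. We then construct a rule that uses the same local information and stores $(1-o(1))n$ patterns. This matches the pseudo-inverse rule and is within a factor of two of what any choice of weights can achieve. At any fixed fraction of these capacities, both rules correct a linear number of adversarial bit flips.

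## 1 Introduction

An associative memory that learns online writes each new pattern over the weights holding the earlier ones. Its capacity is the number of patterns it can absorb before an earlier pattern is damaged. In a Hopfield network with $n$ neurons, Hebb's rule keeps $n/(4\log n)$ random patterns as exact fixed points (McEliece et al., 1987). The pseudo-inverse rule keeps almost $n$, but its known implementations need nonlocal information or repeated passes through the data.

Storkey (1997) asked whether Hebb's capacity can be improved without either resource. He proposed a rule, now a standard alternative to Hebb's, and calculated heuristically that its capacity is $n/\sqrt{2\log n}$. This leaves two problems: to prove or refute the prediction, and to find the order of the best capacity available to such rules. We settle both.

Concretely, let $W_t$ be the weight matrix after learning independent sign patterns $\xi^1,\dots,\xi^t$. We study the residuals
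$$z^{s,t}=\xi^s-W_t\xi^s,\qquad s\le t.$$
Bit $i$ of pattern $s$ is unstable exactly when $\xi_i^sz_i^{s,t}\ge1$. Capacity is therefore decided by the worst of $nt$ historical errors.

Under Hebb's rule, the interference on a bit is a sum of independent terms. Under Storkey's rule, each update depends on the current weights, so the evaluated pattern affects its own update and every later one. This dependence is the source of the improvement and cannot be discarded.

Xu and Ma (2026) handle the corresponding dependence in continual linear regression, where learning is a product of random projections. They keep the evaluated task together with the update it caused, and average the earlier and later updates through one second-moment operator. Their idea applies here because the leading part of Storkey's update is the two-sided projection
$$I-W\ \longmapsto\ P(I-W)P,\qquad P=I-\xi\xi^\top/n.$$
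For the full rule, the averaged dynamics close exactly on two scalars. The same calculation controls conditional covariances, which gives access to the rare events that determine capacity.

**Our Contributions.** There are three results.

1. **An exact law for stored patterns.** We compute the expected squared residual at every learning position and age. Joint tail probabilities agree with those of independent Gaussians, with small relative error even for polynomially rare events.
2. **The capacity of Storkey's rule.** The threshold for storing all patterns is
$$\frac{n}{\sqrt{2\log n}}-(1+o(1))\frac{n}{4\log n}.$$
We also determine the transition profile and which patterns are lost first.
3. **Linear capacity from local information.** A new rule stores $(1-\varepsilon)n$ patterns for every fixed $\varepsilon>0$, with attraction basins of linear radius. It uses no replay, clock, self-coupling, or hidden synaptic variable.

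## 2 Setup

The patterns $\xi^1,\xi^2,\dots$ are independent and uniform on $\{\pm1\}^n$, with $n\ge3$. Weight matrices are symmetric with zero diagonal, and $W_0=0$. When a pattern $x$ arrives, the neurons compute their fields $h=Wx$. A *local one-shot rule* makes a single update
$$w_{ij}^+=f_n(w_{ij},x_i,x_j,h_i,h_j),\qquad i\ne j,$$
using the same function at every synapse and every step. Such a rule is local, incremental, and immediate in Storkey's terminology. His rule is
$$w_{ij}^+=w_{ij}+\frac1n\big(x_ix_j-x_ih_{ji}-h_{ij}x_j\big),\qquad h_{ij}=\sum_{k\ne i,j}w_{ik}x_k=h_i-w_{ij}x_j. \tag{1}$$
Sections 3 and 4 concern this rule.

A pattern $y$ is *stable* if $y_i(Wy)_i>0$ for all $i$. Retrieval iterates $y\mapsto\operatorname{sign}(Wy)$, with arbitrary tie-breaking.

Logarithms are natural, and $\Phi$ is the standard normal distribution function. A quantity is *negligible* if it is $O(n^{-K})$ for every fixed $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

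## 3 Exact Dynamics for Stored Patterns

We begin with the mean squared residual at finite $n$, and then describe the tails of its coordinates. Put
$$\theta=\frac{n-2}{n^2},\qquad R_t=\frac{n(n-1)}{2(n-2)}\big((1+2\theta)^t-1\big),\qquad v_{s,t}=e^{t/n}\Big(\cosh\frac tn-\cosh\frac sn\Big).$$

**Theorem 3.1 (Exact residual identity).** *For every $s\ge1$, the process $(z^{s,t})_{t\ge s}$ is a martingale. Moreover, $\mathbb E\|W_t\|_F^2=R_t$ and*
$$\mathbb E\|z^{s,t}\|^2=n+R_t-(1+\theta)^{t-s}\Big(n+R_s-\frac{1+2R_{s-1}}n\Big).$$
*For fixed $T$ and $s\le t\le Tn$, this gives $n^{-1}\mathbb E\|z^{s,t}\|^2=v_{s,t}+O(1/n)$.*

**Proof sketch.** Fix any sign vector $y$ and let $z=y-Wy$. Averaging one fresh update gives
$$\mathbb E\|z^+\|^2=(1+\theta)\|z\|^2+\theta\|W\|_F^2+\frac1n. \tag{2}$$
This recursion applies both to a stored pattern and to an independent test pattern. The two differ only at step $s$, where the stored pattern is also the input, and we compute that step separately. Appendix B.1 has the details.

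In the identity, $n+R_t$ is the loss on an independent pattern, and the subtracted term is the effect of having learned $\xi^s$. At small load the two cancel through first order, leaving $v_{s,t}\approx(t^2-s^2)/(2n^2)$. The corresponding value for Hebb's rule is about $t/n$.

A variance does not determine capacity, because the decisive events have probability near $n^{-2}$. The next result reaches that scale.

**Theorem 3.2 (Joint tail law).** *Fix $T,b>0$ and an integer $k\ge1$. Uniformly over $m\le Tn$ and distinct pairs $(s_1,i_1),\dots,(s_k,i_k)$ with $s_a\le m$,*
$$\mathbb P\big(\xi^{s_a}_{i_a}z^{s_a,m}_{i_a}\ge b\text{ for all }a\big)=\big(1+O(n^{-1/20})\big)\prod_{a=1}^k\Phi\Big(-\frac b{\sqrt{v_{s_a,m}}}\Big)$$
*up to a negligible additive error. A factor with $v_{s_a,m}=0$ is read as zero.*

**Proof sketch.** The conditional covariance of the martingale increments concentrates around a deterministic diagonal matrix. We propagate a smoothed tail probability backward by the heat equation. Its derivatives are bounded by multiples of its own value, so each step contributes a small relative error. See Appendices B.2 and B.3.

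## 4 Storage Capacity and Its Interpretation

The tail law makes the number of unstable bits asymptotically Poisson. This gives the storage probability at every load.

**Theorem 4.1 (Storage probability).** *Let $\alpha=m/n$. As $n\to\infty$, uniformly over $m\ge1$,*
$$\mathbb P(\xi^1,\dots,\xi^m\text{ are stable for }W_m)=\exp\Big(-\frac{n^2\alpha^3}{4}\,e^{-1/(e^\alpha-1)^2}\Big)+o(1).$$

**Proof sketch.** Theorem 3.2 gives all factorial moments of the number of unstable bits. Its mean is dominated by the earliest patterns and is evaluated by Laplace's method. Appendix C proves all results of this section.

**Corollary 4.2 (Sharp capacity).** *Let*
$$m_*=\frac n{\sqrt{2\log n}}-\frac n{4\log n}$$
*and fix $\varepsilon>0$. The probability that all patterns are stable tends to one if $m\le m_*-\varepsilon n/\log n$, and to zero if $m\ge m_*+\varepsilon n/\log n$.*

Storkey's leading constant is thus correct. The second term is negative, so at exactly $\lfloor n/\sqrt{2\log n}\rfloor$ patterns some bit is unstable with high probability.

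Unlike Hebb's rule, rule (1) distinguishes patterns by age.

**Proposition 4.3 (Stability of an individual pattern).** *For fixed $T$, uniformly over $s\le m\le Tn$,*
$$\mathbb P(\xi^s\text{ is stable for }W_m)=\exp\big(-n\,\Phi(-v_{s,m}^{-1/2})\big)+o(1).$$
*If $m\sim cn/\sqrt{\log n}$ and $s/m\to u$, this probability tends to one when $c^2(1-u^2)<1$, and to zero when $c^2(1-u^2)>1$.*

The often-quoted Hebbian capacity $n/(2\log n)$ concerns one prescribed pattern. Under that criterion, applied to the oldest pattern, Storkey's rule has capacity $n/\sqrt{\log n}$.

## 5 Local Rules, Linear Capacity, and Retrieval

The logarithmic loss in Section 4 comes from a residual variance of order $(m/n)^2$. We now show that locality does not force this loss.

### 5.1 Attaining linear capacity

Let $r_i=x_i-h_i$ be the error of neuron $i$ on the incoming pattern. Consider the rule
$$w_{ij}^+=\frac{w_{ij}+r_ir_j/n}{\sqrt{(1-r_i^2/n)(1-r_j^2/n)}},\qquad i\ne j. \tag{3}$$
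A neuron with $r_i^2\ge n$ uses $0$ in place of $r_i$. With overwhelming probability, this convention is never invoked below. The rule is symmetric and uses exactly the information available to (1).

**Theorem 5.1 (Linear capacity).** *Fix $\varepsilon\in(0,1)$ and let $m\le(1-\varepsilon)n$. Let $\Pi_m$ project onto the orthogonal complement of $\xi^1,\dots,\xi^m$. There is a constant $C=C(\varepsilon)$ such that, under rule (3), w.o.p.*
$$\max_{s\le m}\|\xi^s-W_m\xi^s\|_\infty\le\frac{(\log n)^C}{\sqrt n},\qquad \Big\|I-W_m-\frac n{n-m}\Pi_m\Big\|_{\mathrm{op}}\le\frac{(\log n)^C}{\sqrt n}.$$
*In particular, all $m$ patterns are stable.*

**Proof sketch.** The rule subtracts a rank-one matrix from $I-W$ and rescales the result to unit diagonal. After the rescalings are undone, the weights are exactly a regularized pseudo-inverse of slightly perturbed patterns. The unit diagonal makes each regularization parameter a centered quadratic form, of order $\sqrt n$ against Gram eigenvalues of order $n$. This gives the operator-norm estimate.

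That estimate alone does not give stability, since $\|\xi^s\|=\sqrt n$. We therefore isolate the evaluated pattern again and show that resampling it barely changes the later rescalings. Appendix D.1 gives the argument.

No zero-diagonal matrix, however it is computed, stores $(2+\varepsilon)n$ random patterns with nonvanishing probability (Cover, 1965; see Appendix A). The optimal capacity of local one-shot rules is therefore $\Theta(n)$.

### 5.2 Retrieval from corrupted cues

The stored patterns also attract nearby states.

**Theorem 5.2 (Error correction).** *Fix $\varepsilon\in(0,1)$. Use rule (1) with $m\le(1-\varepsilon)n/\sqrt{2\log n}$, or rule (3) with $m\le(1-\varepsilon)n$. There is $\rho=\rho(\varepsilon)>0$ such that, with probability tending to one, the following holds for every $s\le m$. From every state within Hamming distance $\rho n$ of $\xi^s$, retrieval reaches $\xi^s$ in at most $1+\log_4n$ steps.*

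**Proof sketch.** Under both rules the weights are close to a matrix martingale. A net argument bounds all its small submatrices. Together with a positive stability margin, this makes each retrieval step divide the number of errors by at least four. See Appendix D.2.

**Implications for online memory.** Exact storage at pseudo-inverse capacity needs neither old patterns nor a global signal. Normalizing each synapse by the errors of its two neurons is enough. Our results concern independent unbiased patterns learned from zero weights. They leave open the best constant between $1$ and $2$, and whether a local rule can retain a linear window of an unending stream exactly.

## 6 Related Work

For the model of Hopfield (1982), McEliece et al. (1987) obtained the exact-storage thresholds of Hebb's rule using Poisson approximation, and Bovier (1999) proved sharp converses. Komlós and Paturi (1988) established correction of worst-case errors, and our retrieval lemma follows their strategy. If a fraction of wrong bits is tolerated, Hebb's rule already has linear capacity (Amit et al., 1985; Newman, 1988). We require every bit to be correct.

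Rule (1) and the predicted capacity are due to Storkey (1997). Storkey and Valabregue (1999) study its attraction basins. Storkey's online research summary also describes a graphical bounding argument that its capacity exceeds Hebb's. We have not seen the details of that argument, and we know of no earlier proof of the two-sided threshold. A second-order variant containing the product of the two neurons' errors is also due to Storkey; see Tolmachev and Manton (2020) for numerical comparisons.

Pseudo-inverse memories were studied by Personnaz et al. (1985) and Kanter and Sompolinsky (1987). Iterative training reaches linear capacity by revisiting the patterns (Diederich and Opper, 1987; Hillar et al., 2012). The closest precursors of rule (3) are Greville's (1960) recursion, which divides an outer product of errors by a global squared norm, and the novelty filter of Kohonen and Oja (1976), which runs an error-product update to convergence. The denominator of (3) has the form of Yule's (1907) partial-correlation recursion. To our knowledge, linear exact capacity has not previously been proved for any local one-shot rule.

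Evron et al. (2022) analyze forgetting through products of projections. Xu and Ma (2026) derive the exact identity for i.i.d. tasks that motivates Theorem 3.1. Their work concerns expected regression losses and does not consider associative storage. Relative-error normal approximation for martingales is classical (Grama and Haeusler, 2000), and we prove the multivariate form we need by Lindeberg's method.

---

# Appendix

**Guide to the appendix.** Appendix A states the standard tools. Appendices B, C, and D contain the full proofs for Sections 3, 4, and 5.

## A Preliminaries

Write $L=\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The vectors $e_i$ form the standard basis, and $\mathbb E_t$ conditions on $\xi^1,\dots,\xi^t$. Constants $c,C$ may depend on the fixed parameters of a statement. Asymptotic estimates assume that $n$ is large.

Let $x$ be a uniform sign vector. We use the following facts.

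**(F1) Hoeffding.** $\mathbb Ee^{\langle a,x\rangle}\le e^{\|a\|^2/2}$, and hence $\mathbb P(|\langle a,x\rangle|>u\|a\|)\le2e^{-u^2/2}$.

**(F2) Hanson–Wright** (Rudelson and Vershynin, 2013).
$$\mathbb P(|x^\top Bx-\operatorname{tr}B|>u)\le2\exp\big(-c\min\{u^2/\|B\|_F^2,\ u/\|B\|\}\big).$$

**(F3) Bernstein.** Suppose a martingale starts at zero and has at most $n$ increments, each conditionally of the form $x^\top Bx-\operatorname{tr}B$ with $\|B\|_F\le C/n$. By (F2), the increments are conditionally subexponential with norm $O(1/n)$. Its final value therefore exceeds $\eta\in(0,1]$ in modulus with probability at most $2e^{-cn\eta^2}$.

**(F4) Hypercontractivity** (O'Donnell, 2014). A polynomial $f(x)$ of degree at most two satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$. Minkowski's inequality extends this to Euclidean-valued $f$.

**(F5) Burkholder** (1988). Euclidean-valued martingale differences satisfy $\|\sum_t\Delta_t\|_{L^p}^2\le C_p\sum_t\|\Delta_t\|_{L^p}^2$ for $p\ge2$, with $C_p$ independent of dimension.

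**(F6) Singular values** (Rudelson and Vershynin, 2009). If $m\le(1-\varepsilon)n$, all singular values of an $n\times m$ matrix of independent signs lie in $[c\sqrt n,C\sqrt n]$, except with probability at most $Ce^{-cn}$.

**(F7) Dichotomies** (Cover, 1965). Hyperplanes through the origin induce at most $2\sum_{j<d}\binom{m-1}j$ strict sign patterns on $m$ points of $\mathbb R^d$.

The first bits of the patterns are independent of their other $n-1$ bits. By (F7), the probability that some zero-diagonal matrix stabilizes all $m$ patterns is at most $\mathbb P(\operatorname{Bin}(m-1,1/2)\le n-2)$. This tends to zero uniformly for $m\ge(2+\varepsilon)n$.

Define $\mathcal Q(a,b)=\langle x,a\rangle\langle x,b\rangle-\langle a,b\rangle$. It has mean zero, and expanding fourth moments gives
$$\mathbb E\,\mathcal Q(a,b)\mathcal Q(a',b')=\langle a,a'\rangle\langle b,b'\rangle+\langle a,b'\rangle\langle b,a'\rangle-2\sum_la_lb_la'_lb'_l. \tag{4}$$

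Finally, the unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets.

## B Exact Dynamics and Tail Probabilities

At a given step, write $W=W_t$, $x=\xi^{t+1}$, $h=Wx$, and $q=x^\top Wx$. Let $w_i$ be row $i$ of $W$, and let $\Delta$ denote the increment from $t$ to $t+1$. Rule (1), including its zero diagonal, reads
$$n\Delta W=xx^\top-xh^\top-hx^\top+2W-I+2\operatorname{diag}(x_ih_i). \tag{5}$$

### B.1 Proof of Theorem 3.1

**Subsequent updates.** Fix a sign vector $y$ and put $z=y-Wy$. Multiplying (5) by $y$ gives
$$n\Delta z_i=\mathcal Q(w_i,y)-\mathcal Q(e_i,\,z+2y_iw_i). \tag{6}$$
This has conditional mean zero, which proves the martingale property. By (4) and $w_{ii}=0$,
$$\begin{aligned}
\mathbb E_t\,\mathcal Q(w_i,y)^2&=(n-2)\|w_i\|^2+(Wy)_i^2,\\
\mathbb E_t\,\mathcal Q(e_i,z+2y_iw_i)^2&=\|z\|^2-z_i^2+4y_i(Wz)_i+4\|w_i\|^2,\\
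\mathbb E_t\,\mathcal Q(w_i,y)\mathcal Q(e_i,z+2y_iw_i)&=y_i(Wz)_i+2\|w_i\|^2.
\end{aligned}$$
Sum over $i$ and use $\|Wy\|^2+2\langle Wy,z\rangle=n-\|z\|^2$. The result is
$$n^2\,\mathbb E_t\|\Delta z\|^2=(n-2)\big(\|W\|_F^2+\|z\|^2\big)+n,$$
which proves (2).

**Independent evaluation.** Averaging over an independent uniform $y$ replaces $\|z\|^2$ by $n+\|W\|_F^2$. Thus (2) gives
$$\mathbb E\|W_{t+1}\|_F^2=(1+2\theta)\,\mathbb E\|W_t\|_F^2+\frac{n-1}n,$$
whose solution from zero is $R_t$.

**The evaluated update.** Multiplying (5) by $x$ gives
$$x-W^+x=\frac{(1+q)x-4h}{n}. \tag{7}$$
We have $\mathbb E_tq=0$, $\mathbb E_tq^2=2\|W\|_F^2$, and $\mathbb E_t\|h\|^2=\|W\|_F^2$. Hence $\mathbb E\|z^{s,s}\|^2=(1+2R_{s-1})/n$.

For $t\ge s$, both $\mathbb E\|z^{s,t}\|^2$ and $n+R_t$ satisfy the expectation of (2). Their difference is therefore multiplied by $1+\theta$ at each step, which proves the identity. For $t\le Tn$, dividing by $n$ gives
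$$\tfrac12(1+e^{2t/n})-\tfrac12e^{(t-s)/n}(1+e^{2s/n})+O(1/n)=v_{s,t}+O(1/n).\qquad\blacksquare$$

### B.2 Conditional covariances

For deterministic $a$, write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}\le C_{p,\eta}n^\eta a$ for all $p\ge2$ and $\eta>0$. The bound must be uniform over indices and times up to $Tn$. This relation respects products, conditional expectations, and maxima over polynomially many indices. It implies $|X|\le n^\eta a$ w.o.p. for each fixed $\eta>0$.

**Lemma B.1.** *For $s,s'\le t\le Tn$, we have $z_i^{s,s}\prec n^{-1/2}$, $\Delta z_i^{s,t}\prec n^{-1/2}$, and*
$$\mathbb E_t\big[\Delta z_i^{s,t}\,\Delta z_j^{s',t}\big]=\mathbf 1\{s=s',\,i=j\}\,(v_{s,t+1}-v_{s,t})+O_\prec(n^{-3/2}).$$

*Proof.* **Step 1: rows.** For $i\ne k$,
$$n\Delta w_{ik}=x_ix_k-\sum_{l\ne i,k}(w_{kl}\,x_ix_l+w_{il}\,x_kx_l).$$
Distinct monomials are orthonormal, so its conditional second moment is $1+\|w_i\|^2+\|w_k\|^2-2w_{ik}^2$. For distinct $i,j,k$, its conditional covariance with $n\Delta w_{jk}$ is $\langle w_i,w_j\rangle-2w_{ij}$. Summing over $k$,
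$$\begin{aligned}
n^2\,\mathbb E_t\|\Delta w_i\|^2&=n-1+\|W\|_F^2+(n-4)\|w_i\|^2,\\
n^2\,\mathbb E_t\langle\Delta w_i,\Delta w_j\rangle&=(n-2)\big(\langle w_i,w_j\rangle-2w_{ij}\big)\qquad(i\ne j).
\end{aligned} \tag{8}$$
Let $\phi_t=\max_i\|W_te_i\|_{L^p}^2$. By (8), (F4), and (F5), $\phi_t\le(C_p/n)\sum_{u<t}(1+2\phi_u)$. Gronwall's inequality gives $\|w_i\|\prec1$. Then (F4) gives $\|\Delta w_i\|\prec n^{-1/2}$, $\|h\|_\infty\prec1$, and $q\prec\sqrt n$.

**Step 2: operator norm and entries.** With $P=I-xx^\top/n$, equation (5) becomes
$$W^+=PWP+(1-q/n)(I-P)+\frac1n\big(2W-I+2\operatorname{diag}(x_ih_i)\big).$$
The first two terms act on orthogonal subspaces, so their sum has norm at most $\max\{\|W\|,1+|q|/n\}$. By induction,
$$\|W_t\|\le e^{2t/n}\Big(1+\frac{\max|q|}n+\frac tn\big(1+2\max\|h\|_\infty\big)\Big), \tag{9}$$
where the maxima run over the first $t$ updates. Thus $\|W_t\|\prec1$.

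For vectors $a,b$ determined by the past, (5) gives $n\,a^\top\Delta W\,b=x^\top Bx-\operatorname{tr}B$, where
$$\begin{aligned}
B&=ab^\top-a(Wb)^\top-(Wa)b^\top+2\operatorname{diag}(a_ib_i)W,\\
\|B\|_F&\le(1+4\|W\|)\|a\|\|b\|.
\end{aligned} \tag{10}$$
Consequently $\Delta w_{ij}\prec n^{-1}$ and $\Delta z_i^{s,t}\prec n^{-1/2}$. Equation (7) gives $z_i^{s,s}\prec n^{-1/2}$. By (F5), $w_{ij}\prec n^{-1/2}$ and $z_i^{s,t}\prec1$.

**Step 3: the covariance formula.** Put $y=\xi^s$ and $y'=\xi^{s'}$, with residuals $z,z'$ at time $t$. Let $u=z+2y_iw_i$ and $u'=z'+2y'_jw_j$. All entries of $u,u',Wy,Wy'$ are $O_\prec(1)$. Formula (4) gives
$$\begin{aligned}
\mathbb E_t\,\mathcal Q(w_i,y)\mathcal Q(w_j,y')&=\langle w_i,w_j\rangle\langle y,y'\rangle+O_\prec(1),\\
\mathbb E_t\,\mathcal Q(e_i,u)\mathcal Q(e_j,u')&=\mathbf 1\{i=j\}\langle z,z'\rangle+O_\prec(\sqrt n),\\
\mathbb E_t\,\mathcal Q(w_i,y)\mathcal Q(e_j,u')&=w_{ij}\langle y,u'\rangle+y_j\langle w_i,u'\rangle-2w_{ij}y_ju'_j=O_\prec(\sqrt n).
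\end{aligned}$$
The other cross term is symmetric. By (6),
$$n^2\,\mathbb E_t[\Delta z_i\Delta z'_j]=\langle w_i,w_j\rangle\langle y,y'\rangle+\mathbf 1\{i=j\}\langle z,z'\rangle+O_\prec(\sqrt n). \tag{11}$$

**Step 4: concentration.** We show, in order, that the following families are $O_\prec(n^{-1/2})$:
$$\|w_i\|^2-\frac{R_t}n,\qquad\langle w_i,w_j\rangle\ \ (i\ne j),\qquad\frac{\|z\|^2-\mathbb E\|z\|^2}n,\qquad\frac{\langle z,z'\rangle}n\ \ (s\ne s').$$
The first two start at zero. The last two start at time $\max\{s,s'\}$, where they are $O_\prec(n^{-1/2})$ by Step 2. All increments are $O_\prec(1/n)$: the linear terms are bounded by (10), and the quadratic terms by Steps 1 and 2.

In each family, the conditional drift is a linear combination of members of that family, with total absolute coefficient $O(1/n)$, plus $O_\prec(n^{-3/2})$. For the first two families this follows from (8) and $w_{ij}\prec n^{-1/2}$. For the third it follows from (2) and the bound on the first. For the fourth, sum (11) over $i=j$ and use $\langle y,y'\rangle\prec\sqrt n$.

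By (F5), the martingale parts are $O_\prec(n^{-1/2})$. Gronwall's inequality, applied to the largest $L^p$ norm in each family, proves the claim.

Substitute these bounds into (11). If $(s,i)\ne(s',j)$, its right side is $O_\prec(\sqrt n)$. Otherwise it is $R_t+\mathbb E\|z\|^2+O_\prec(\sqrt n)$. By Theorem 3.1,
$$\frac{R_t+\mathbb E\|z\|^2}n=e^{t/n}\sinh\frac tn+v_{s,t}+O(1/n)=n(v_{s,t+1}-v_{s,t})+O(1/n).\qquad\blacksquare$$

### B.3 Proof of Theorem 3.2

Define a martingale $M_t\in\mathbb R^k$ by
$$M_{t,a}=\mathbf 1\{t\ge s_a\}\,\xi_{i_a}^{s_a}\big(z_{i_a}^{s_a,t}-z_{i_a}^{s_a,s_a}\big).$$
Let $\sigma_{t,a}=\mathbf 1\{t\ge s_a\}(v_{s_a,t+1}-v_{s_a,t})$, which lies in $[0,C/n]$. By Lemma B.1, w.o.p.
$$\|\Delta M_t\|\le n^{-0.49},\qquad\big\|\mathbb E_t[\Delta M_t\Delta M_t^\top]-\operatorname{diag}(\sigma_t)\big\|\le n^{-1.49}. \tag{12}$$

**Step 1: a test function.** Put $\delta=n^{-1/10}$, $\lambda=L/\delta$, and $\widetilde\Phi=\Phi+e^{-L^2}$. Then $|\widetilde\Phi^{(j)}|\le CL^j\widetilde\Phi$ for $1\le j\le4$. For $|u|\le2L$ this follows from $\Phi'(u)\le C(1+|u|)\Phi(u)$. Elsewhere the derivatives are $O(e^{-L^2})$.

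For a threshold $b'$ and variances $V_a\ge\delta^2$, define
$$g(y,V)=\prod_{a=1}^k\widetilde\Phi\Big(\frac{y_a-b'}{\sqrt{V_a}}\Big).$$
It satisfies $\partial_{V_a}g=\frac12\partial_{y_a}^2g$, and every $y$-derivative of order $j\le4$ is at most $C\lambda^jg$ in modulus. In particular, $\log g$ is $C\lambda$-Lipschitz in $y$ and $C\lambda^2$-Lipschitz in $V$.

**Step 2: propagation.** Let $V_{t,a}=\delta^2+\sum_{u=t}^{m-1}\sigma_{u,a}$ and $g_t=g(M_t,V_t)$. On (12), $g$ varies by a bounded factor within one step. Taylor's formula, with derivatives taken at $(M_t,V_t)$, gives
$$g_{t+1}=g_t+\nabla g^\top\Delta M_t+\tfrac12\operatorname{tr}\big[\nabla^2g\,\big(\Delta M_t\Delta M_t^\top-\operatorname{diag}(\sigma_t)\big)\big]+O\big(\lambda^3n^{-1.47}+\lambda^4n^{-2}\big)g_t.$$
All explicit terms have polynomially bounded $L^2$ norms. The remainder on the complement of (12) therefore has negligible expectation.

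The linear term has mean zero. After conditioning, the quadratic term contributes $O(\lambda^2n^{-1.49})\mathbb Eg_t$ plus a negligible amount. Hence $\mathbb Eg_{t+1}=(1+O(n^{-1.1}))\mathbb Eg_t$ up to a negligible error. Iterating gives, again up to a negligible error,
$$\mathbb Eg_m=\big(1+O(n^{-0.1})\big)\prod_a\widetilde\Phi\Big(\frac{-b'}{\sqrt{v_{s_a,m}+\delta^2}}\Big). \tag{13}$$

**Step 3: removing the smoothing.** The initial residuals satisfy $|z_{i_a}^{s_a,s_a}|\le L\delta$ w.o.p. Up to negligible errors, the desired probability therefore lies between the values of $\mathbb Eg_m$ for $b'=b+3L\delta$ and $b'=b-3L\delta$.

If some $v_{s_a,m}<L^{-2}$, then both (13) and the claimed product are negligible. Otherwise each argument in (13) differs from $-b/\sqrt{v_{s_a,m}}$ by $O(\delta L^2)$. Since $\log\widetilde\Phi$ is $CL$-Lipschitz, correcting the arguments costs a factor $1+O(\delta L^3)=1+O(n^{-1/20})$. Replacing $\widetilde\Phi$ by $\Phi$ costs a negligible amount. $\blacksquare$

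## C Storage Capacity

### C.1 Poisson approximation and Proposition 4.3

Let $m\le Tn$ and $S\subseteq\{1,\dots,m\}$. Let $U$ count the unstable bits of the patterns in $S$, and put
$$\Lambda=n\sum_{s\in S}\Phi(-v_{s,m}^{-1/2}).$$
Each Gaussian tail in this sum is at most $\Lambda/n$. Tuples with a repeated pair therefore contribute $O(\Lambda^k/n)$ to the expansion of $\Lambda^k$. Summing Theorem 3.2 with $b=1$ gives, for each fixed $k$,
$$\mathbb E[U(U-1)\cdots(U-k+1)]=(1+o(1))\Lambda^k+o(1).$$
Along any sequence on which $\Lambda$ has a finite limit, $U$ converges to the Poisson law with that mean. If $\Lambda\to\infty$, the cases $k=1,2$ and Chebyshev's inequality give $\mathbb P(U=0)\to0$. Passing to subsequences proves that, uniformly,
$$\mathbb P(U=0)=e^{-\Lambda}+o(1). \tag{14}$$

Taking $S=\{s\}$ gives the formula in Proposition 4.3. Under its scaling, $v_{s,m}=(c^2(1-u^2)+o(1))/(2L)$. The two limits follow from $\log\Phi(-v^{-1/2})\sim-1/(2v)$ as $v\to0$. $\blacksquare$

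### C.2 Proofs of Theorem 4.1 and Corollary 4.2

Take $S=\{1,\dots,m\}$, and put $\beta=e^\alpha-1$ and $\widehat\Lambda=\frac14n^2\alpha^3e^{-1/\beta^2}$. First suppose that $\alpha\sqrt L\in[1/2,1]$. We have
$$v_{s,m}=\frac{\beta^2}2(1-\omega_s),\qquad\omega_s=\frac{\sinh^2(s/2n)}{\sinh^2(\alpha/2)}=(1+O(\alpha^2))\frac{s^2}{m^2}.$$
The Gaussian tail asymptotic gives, uniformly over $s<m$,
$$\Phi(-v_{s,m}^{-1/2})=(1+o(1))\frac{\alpha\,e^{-1/\beta^2}}{2\sqrt\pi}\cdot\sqrt{1-\omega_s}\,\exp\Big(-\frac{\omega_s}{\beta^2(1-\omega_s)}\Big).$$
In the variable $y=s/(n\alpha^2)$, the product of the last two factors converges locally uniformly to $e^{-y^2}$ and is at most $e^{-y^2/2}$. The mesh $1/(n\alpha^2)$ tends to zero, so
$$\Lambda\sim n\cdot\frac{\alpha\,e^{-1/\beta^2}}{2\sqrt\pi}\cdot n\alpha^2\frac{\sqrt\pi}2=\widehat\Lambda.$$

Both $\Lambda$ and $\widehat\Lambda$ increase with $m$. They tend to zero at the lower end of the range considered and to infinity at its upper end. Thus $e^{-\Lambda}-e^{-\widehat\Lambda}\to0$ uniformly, and (14) proves the theorem for $m\le3n$. For $m>3n$, the storage probability tends to zero by (F7), and so does $e^{-\widehat\Lambda}$.

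For the corollary, let $a=(2L)^{-1/2}$ and $\alpha=a-ca^2+O(1/n)$ with $c\in\mathbb R$ fixed. Then $1/\beta=1/a+c-\frac12+O(a)$, and
$$\log\widehat\Lambda=-(2c-1)\sqrt{2L}+O(\log L).$$
Take $c=\frac12\pm2\varepsilon$ and use the monotonicity of $\widehat\Lambda$. $\blacksquare$

## D Linear Capacity and Retrieval

### D.1 Proof of Theorem 5.1

Here $\widetilde O$ hides fixed powers of $L$. Put $N_t=n-t\ge\varepsilon n$ and $\kappa=L^2/\sqrt n$.

**Step 1: an exact representation.** Start from $B_0=I$. While the diagonal of $B_t$ is positive, define
$$J_t=\frac n{N_t}B_t,\qquad\Gamma_t=\operatorname{diag}\big((J_t)_{ii}^{-1/2}\big),\qquad y^{t+1}=\Gamma_t\xi^{t+1},$$
$$B_{t+1}=B_t-\frac{B_ty^{t+1}(B_ty^{t+1})^\top}{N_t}.$$
As long as these diagonals remain positive,
$$I-W_t=\Gamma_tJ_t\Gamma_t. \tag{15}$$
To see this, assume (15) at time $t$ and let $r=(I-W_t)\xi^{t+1}$. Then
$$I-W_t-\frac{rr^\top}n=\frac n{N_t}\Gamma_tB_{t+1}\Gamma_t.$$
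The diagonal entries $1-r_i^2/n$ are thus positive. Rule (3) rescales this matrix to unit diagonal, which proves (15) at time $t+1$.

For a matrix $Y$ and a diagonal matrix $D$, let
$$\Psi(Y,D)=I-Y(Y^\top Y+D)^{-1}Y^\top.$$
Suppose $\Psi^-=\Psi(Y^-,D^-)$ is defined. Insert a column $y$ and a diagonal entry $d$ at any common position to obtain $(Y,D)$. If $\zeta=d+y^\top\Psi^-y\ne0$, block inversion gives
$$\Psi(Y,D)=\Psi^--\frac{\Psi^-y\,(\Psi^-y)^\top}\zeta, \tag{16}$$
and $1/\zeta$ is the corresponding diagonal entry of $(Y^\top Y+D)^{-1}$.

Set $d_{t+1}=N_t-(y^{t+1})^\top B_ty^{t+1}$, $Y_t=[y^1,\dots,y^t]$, and $D_t=\operatorname{diag}(d_1,\dots,d_t)$. Induction with $\zeta=N_t$ gives $B_t=\Psi(Y_t,D_t)$. Since $\operatorname{tr}(\Gamma_tB_t\Gamma_t)=N_t$ exactly, $d_{t+1}$ is a centered quadratic form in $\xi^{t+1}$. Also $\Pi_t=\Psi(X_t,0)$ whenever $X_t=[\xi^1,\dots,\xi^t]$ has full column rank.

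With $c,C$ from (F6), call $(Y,D)$ *regular* if the singular values of $Y$ lie in $[c\sqrt n/2,\,2C\sqrt n]$ and $\|D\|\le c^2n/8$. Regularity survives column deletion and implies $Y^\top Y+D\succeq(c^2n/8)I$. For two regular pairs of the same shape, the resolvent identity gives
$$\|\Psi(Y,D)-\Psi(Y',D')\|_*\le C'\Big(\frac{\|Y-Y'\|_*}{\sqrt n}+\frac{\|D-D'\|_*}n\Big), \tag{17}$$
where $\|\cdot\|_*$ is either the operator norm or the Frobenius norm.

**Step 2: control of the rescalings.** Let $\mu_t=\max_i|(J_t)_{ii}-1|$. Let $\tau$ be the first $t\le m$ with $\mu_t>\kappa$ or $\|B_t\|>2$, and put $\tau=\infty$ if there is none. Stop the auxiliary process at $\tau$, and set $\Gamma_t=I$ for $t\ge\tau$. Then $\|\Gamma_t-I\|\le\kappa$ always. The following three events hold w.o.p.

- The bounds (F6) hold for $X_m$, and hence for every subset of its columns.
- $|d_t|\le L\sqrt n$ for all $t\le\tau\wedge m$. This is (F2), since $\|\Gamma_{t-1}B_{t-1}\Gamma_{t-1}\|\le3$.
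- $\|Y_t-X_t\|\le8\kappa\sqrt n$ for all $t\le\tau\wedge m$.

For the third, let $Z$ have columns $(\Gamma_{t-1}-I)\xi^t$, $t\le m$. Iterating (F1) shows that $a^\top Zb$ is sub-Gaussian with variance proxy $\kappa^2$ for fixed unit $a,b$. It exceeds $4\kappa\sqrt n$ in modulus with probability at most $2e^{-8n}$, and there are at most $9^{2n}$ pairs of net points.

On these events, the pairs $(Y_t,D_t)$, $(Y_t,0)$, and $(X_t,0)$ are regular for $t\le\tau\wedge m$. Since $\Psi(Y_t,0)$ is an orthogonal projector, (17) yields
$$\|B_t\|<2,\qquad\|B_t^2-B_t\|\le\frac{CL}{\sqrt n},\qquad\|B_t-\Pi_t\|\le C\kappa. \tag{18}$$

For $t<\tau\wedge m$, with $x=\xi^{t+1}$,
$$J_{t+1}-J_t=\frac n{N_tN_{t+1}}\big(B_t-B_t\Gamma_t^2B_t\big)-\frac n{N_tN_{t+1}}B_t\Gamma_t(xx^\top-I)\Gamma_tB_t.$$
By (18), the first term has norm at most $(C/n)(L/\sqrt n+\mu_t)$. Let $\mathcal M_t$ be the sum of the subtracted terms over the first $t\wedge\tau$ steps. It is a martingale, and (F3) gives, for fixed unit $a,b$,
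$$\mathbb P(|a^\top\mathcal M_tb|>\eta)\le2e^{-cn\eta^2}\qquad(0<\eta\le1). \tag{19}$$
Thus w.o.p. all diagonal entries of all $\mathcal M_t$ are at most $L/\sqrt n$ in modulus. For $t\le\tau\wedge m$ we obtain
$$\mu_t\le\frac{CL}{\sqrt n}+\frac Cn\sum_{u<t}\mu_u,$$
so $\mu_t\le C'L/\sqrt n<\kappa$. Together with (18), this shows that $\tau=\infty$ w.o.p.

Equations (15) and (18) now give the operator-norm claim of the theorem. Summing the increments of $J_t$ also gives
$$\|W_m-\mathcal M_m\|\le C\kappa. \tag{20}$$

**Step 3: isolating the evaluated pattern.** Fix $s\le m$. All remaining estimates hold w.o.p., uniformly over $s\le t\le m$. A superscript minus denotes deletion of index $s$. Thus $B_t^-=\Psi(Y_t^-,D_t^-)$, and $\Pi_t^-$ projects onto the orthogonal complement of the other patterns. By (16) and (17),
$$B_t=B_t^--\frac{p_tp_t^\top}{\zeta_t},\qquad p_t=B_t^-y^s,\qquad\zeta_t\ge cn,\qquad\|B_t^--\Pi_t^-\|\le C\kappa. \tag{21}$$
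The projector $\Pi_t^-$ is independent of $\xi^s$, so (F1) gives $\|\Pi_t^-\xi^s\|_\infty\le L$. Also $\|p_t-\Pi_t^-\xi^s\|\le C\kappa\sqrt n$. Hence $\|p_t\|_\infty=\widetilde O(1)$.

**Step 4: its influence on later rescalings.** Run the process again with $\xi^s$ replaced by an independent copy, and mark this run with bars. The runs agree before time $s$, and both satisfy Steps 2 and 3.

Each of $\Pi_t$ and $\bar\Pi_t$ differs from $\Pi_t^-$ by a projector of rank at most one. By (18), the matrix
$$H_t=\Gamma_tB_t\Gamma_t-\bar\Gamma_t\bar B_t\bar\Gamma_t$$
therefore satisfies $\|H_t\|_F\le2+C\kappa\sqrt n=\widetilde O(1)$. Set $H_t=0$ if either run has stopped. This matrix has trace zero and is independent of $\xi^{t+1}$. For $s\le t<m$, (F2) gives
$$|d_{t+1}-\bar d_{t+1}|=|(\xi^{t+1})^\top H_t\xi^{t+1}|\le L^2\|H_t\|_F=\widetilde O(1).$$
Consequently,
$$\|D_t^--\bar D_t^-\|_F=\widetilde O(\sqrt n),\qquad\|Y_t^--\bar Y_t^-\|_F^2\le\sum_{u<t}\|\Gamma_u-\bar\Gamma_u\|_F^2.$$

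In both runs, the rank-one term in (21) has diagonal entries $\widetilde O(1/n)$. Since $u\mapsto u^{-1/2}$ is Lipschitz near $1$,
$$\|\Gamma_t-\bar\Gamma_t\|_F\le C\|B_t^--\bar B_t^-\|_F+\widetilde O(n^{-1/2}).$$
The Frobenius form of (17) now gives
$$\|\Gamma_t-\bar\Gamma_t\|_F^2\le\frac Cn\sum_{u<t}\|\Gamma_u-\bar\Gamma_u\|_F^2+\widetilde O(1/n).$$
The constant $C$ contains no logarithms, so Gronwall's inequality yields
$$\|\Gamma_m-\bar\Gamma_m\|_F=\widetilde O(n^{-1/2}). \tag{22}$$

**Step 5: the residual.** Write $\Gamma_m\xi^s=y^s+f$, where $f=(\Gamma_m-\Gamma_{s-1})\xi^s$ has norm $\widetilde O(1)$. Using (21) and $\zeta_m=d_s+p_m^\top y^s$,
$$B_m\Gamma_m\xi^s=\frac{d_s-p_m^\top f}{\zeta_m}\,p_m+B_m^-f.$$
The numerator is $\widetilde O(\sqrt n)$, so every coordinate of the first term is $\widetilde O(n^{-1/2})$. By (21) and (22), the second term is within Euclidean distance $\widetilde O(n^{-1/2})$ of
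$$\Pi_m^-(\bar\Gamma_m-\bar\Gamma_{s-1})\,\xi^s.$$
The matrix multiplying $\xi^s$ here is independent of $\xi^s$ and has norm at most $2\kappa$. By (F1), every coordinate of this vector is at most $2\kappa L$ in modulus.

Finally, (15) gives $\xi^s-W_m\xi^s=(n/N_m)\Gamma_mB_m\Gamma_m\xi^s$, and the diagonal factor $(n/N_m)\Gamma_m$ is bounded. A union bound over $s$ completes the proof. $\blacksquare$

### D.2 Proof of Theorem 5.2

**Lemma D.1.** *Fix $\gamma\in(0,1]$, and let $\mathcal M$ be a random matrix satisfying the tail bound (19). Suppose that, with probability tending to one, $\|W-\mathcal M\|\le\gamma/8$ and $\xi_i^s(W\xi^s)_i\ge\gamma$ for all $s\le m$ and all $i$. Then the conclusion of Theorem 5.2 holds for $W$.*

*Proof.* Let $k=\lfloor\rho n\rfloor$. Apply (19) with $\eta=\gamma/16$ to nets on all pairs of supports of size $k$. The total failure probability is at most $2\binom nk^29^{2k}e^{-cn\gamma^2/256}$, which tends to zero for small enough fixed $\rho$. Hence, with probability tending to one, every $k\times k$ submatrix of $W$ has norm at most $\gamma/4$.

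Let $y$ differ from $\xi^s$ in $d$ places, where $1\le d\le k$. Let $S$ be any set of at most $k$ indices with $\xi_i^s(Wy)_i\le0$. The field has moved by at least $\gamma$ at each of them, so
$$\gamma\sqrt{|S|}\le\big\|(W(y-\xi^s))_S\big\|\le\frac\gamma4\cdot2\sqrt d.$$
Thus $|S|\le d/4<k$, and there are at most $d/4$ such indices in total. Iterating proves the lemma. $\blacksquare$

For rule (3), apply the lemma with $\gamma=1/2$, using Theorem 5.1, (19), and (20).

For rule (1), take $\gamma=\varepsilon/2$ and $b=1-\gamma$. Since $v_{s,m}\le(e^{m/n}-1)^2/2$,
$$\Phi(-b/\sqrt{v_{s,m}})\le\exp\big(-b^2/(e^{m/n}-1)^2\big)\le n^{-2-c}.$$
Theorem 3.2 and a union bound give the required margin.

By the proof of Lemma B.1, w.o.p. every row has norm at most one and $|q|\le n$ throughout the first $m$ steps. Then (F1) gives $\max\|h\|_\infty\le3\sqrt L$ with probability tending to one. Since $m\le n/\sqrt L$, inequality (9) gives $\max_{t\le m}\|W_t\|\le9$. On this event, $W_m$ equals
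$$\mathcal M=\sum_{t<m}\mathbf 1\{\|W_t\|\le9\}\,\Delta W_t.$$
By (10) and (F3), this matrix satisfies (19), so Lemma D.1 applies. $\blacksquare$
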